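\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ga}{\alpha} \newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma} \newcommand{\gd}{\delta}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\vd}{\vdash}
\newcommand{\sbs}{\subseteq}
\newcommand{\ev}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\notev}{\mathrel{|\mkern-3mu{\nsim}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bO}{\mathbf{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par\medskip}

\title{A Short Proof of the Ordering-based Representations of Rational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgatos proved that, over a compact supraclassical entailment with the deduction
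theorem, rational inference relations correspond bijectively to rational orderings
of formulas, and are exactly the relations induced by chains of sets of formulas.
We give a short, self-contained proof under the same assumptions. Its main
observation is that the two translations between inference relations and orderings
express the same equation: they apply one involution in opposite directions. Both
inverse identities follow at once. The remaining verifications use no models or
maximal consistent sets, and treat premises that normally entail falsity together
with all others.
\end{abstract}

\section{Introduction}

The rational inference relations of Lehmann and Magidor \cite{LM92} are a standard
setting for nonmonotonic reasoning. They are defined by rules and were first
represented by ranked models. Georgatos \cite{Geo96}, building on G\"ardenfors and
Makinson \cite{GM94}, showed that two syntactic structures serve equally well:
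\begin{itemize}
\item rational orderings of formulas, which correspond bijectively to rational
inference relations through two explicit maps $\bC$ and $\bO$, and
\item chains of sets of formulas, which generate inference through what he calls
ranked consequence operators.
\end{itemize}

The proof in \cite{Geo96} comes in two layers. G\"ardenfors and Makinson had treated
the relations for which $\ga\ev\bot$ holds only when $\ga$ is inconsistent. A general
rational relation may also have \emph{hard constraints}, that is, formulas
$\neg\ga$ with $\ga\ev\bot$ that need not be logical truths. Georgatos refers to
their proof for the ordinary cases, and goes through the rules again for the cases
involving hard constraints. He then computes the composites of $\bC$ and $\bO$
separately, in one case using Or, Cut and Rational Monotonicity.

Here we prove the whole result from the definitions, for an arbitrary propositional
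language and any compact supraclassical entailment with the deduction theorem. Three
steps replace the two layers.
\begin{itemize}
\item The equations ${\ev}=\bC(\leq)$ and ${\leq}=\bO(\ev)$ both say that certain
pairs of sets are complementary or else both equal to the whole language. No
composite has to be computed, and none of Or, Cut and the two monotonicity rules is
involved.
\item A comparison $\ga\leq\gb$ acts as a rule leading from $\ga$ to $\gb$ under every
sufficiently weak premise. Transitivity is two applications of this rule, with no
division into cases.
\item Inference from $\ga$ in an ordering is monotonic inference from $\ga$ and a single
theory, which contains the hard constraints. The eight rules of rational inference
can be read off from this.
\end{itemize}

Several ingredients are old. Testing three formulas under one common premise is the
usual device for transitivity, in choice theory \cite{Arr59} as well as in
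\cite{GM88,LM92}. Reasoning from the formulas strictly above $\neg\ga$ comes from
\cite{GM94}. Upward closed sets of an ordering are the fallbacks of Lindstr\"om and
Rabinowicz \cite{LR91}, a syntactic form of Grove's spheres \cite{Gro88}. Rott
\cite{Rot03} showed, for belief contraction, that a correspondence with entrenchment
survives when only the basic postulates are assumed. Among later treatments, Booth
\cite{Boo00} states the bijection for finite languages and for relations that are
consistency preserving or trivial, using the form (\ref{eq:C}) of $\bC$ below.
Georgatos \cite{Geo99} reproves the rationality of $\bC(\leq)$ by way of maximal
filters, and inverts a different pair of translations, designed for partial
orderings, by a short calculation. What we add is the involution argument and the
uniform treatment of hard constraints. No result of the works cited is used in our
proofs.

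Section~\ref{sec:involution} gives the definitions and the involution argument.
Section~\ref{sec:orderings} obtains the bijection, Section~\ref{sec:ranked} deals with
chains, and Section~\ref{sec:conclusion} assembles the main theorem. The three
propositions of Sections~\ref{sec:orderings} and~\ref{sec:ranked} are proved in the
appendix.

\section{Complementing consequences}
\label{sec:involution}

Fix a propositional language $\cl$ with the boolean connectives, including $\top$ and
$\bot$. Fix also a monotonic (Tarskian) consequence relation $\vd$ on $\cl$ that
contains classical logic, is compact, and satisfies the deduction theorem. Disjunction
in premises, which \cite{Geo96} also lists, follows from these. We write
$\ga\equiv\gb$ for mutual entailment. A \emph{theory} is a set closed under $\vd$.

\begin{table}[t]
\caption{\label{table:rules}The rules}
\centering\small
\medskip
\begin{tabular}{ll}
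Supraclassicality & if $\ga\vd\gc$, then $\ga\ev\gc$\\
Left Logical Equivalence & if $\ga\equiv\gb$ and $\ga\ev\gc$, then $\gb\ev\gc$\\
Right Weakening & if $\ga\ev\gb$ and $\gb\vd\gc$, then $\ga\ev\gc$\\
And & if $\ga\ev\gb$ and $\ga\ev\gc$, then $\ga\ev\gb\land\gc$\\[4pt]
Cut & if $\ga\ev\gb$ and $\ga\land\gb\ev\gc$, then $\ga\ev\gc$\\
Or & if $\ga\ev\gc$ and $\gb\ev\gc$, then $\ga\lor\gb\ev\gc$\\
Cautious Monotonicity & if $\ga\ev\gc$ and $\ga\ev\gb$, then $\ga\land\gb\ev\gc$\\
Rational Monotonicity & if $\ga\ev\gc$ and $\ga\notev\neg\gb$, then $\ga\land\gb\ev\gc$
\end{tabular}
\end{table}

\begin{definition}
A binary relation $\ev$ on $\cl$ is an \emph{inference relation} if it obeys the first
four rules of Table~\ref{table:rules}. It is \emph{rational} if it obeys all eight.
\end{definition}

The first four rules say that $C(\ga)=\{\gc:\ga\ev\gc\}$ contains $\ga$, is closed under
entailment from finitely many premises, and depends on $\ga$ only up to $\equiv$. We
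use them without mention. In particular, $\ga\ev\gc$ iff $\ga\ev\ga\to\gc$, and
$C(\ga)=\cl$ iff $\ga\ev\bot$.

\begin{definition}
A binary relation $\leq$ on $\cl$ is a \emph{rational ordering} if it is transitive
and satisfies
\begin{center}
\begin{tabular}{ll}
if $\ga\vd\gb$, then $\ga\leq\gb$ & (Dominance),\\
$\ga\leq\ga\land\gb$ or $\gb\leq\ga\land\gb$ & (Conjunctiveness).
\end{tabular}
\end{center}
\end{definition}

By Dominance and transitivity, $\top$ is a greatest element and equivalent formulas
are interchangeable. Conjunctiveness says that $\ga\land\gb$ is tied with one of its
conjuncts, and by Dominance it is below both. So any two formulas are comparable, the
strict relation $\ga<\gb$ means $\gb\not\leq\ga$, and
\begin{equation}\label{eq:meet}
\ga\leq\gb\quad\text{iff}\quad\ga\leq\ga\land\gb .
\end{equation}
Also, \emph{every nonempty upward closed set is a theory}. Indeed, it is closed under
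conjunction by Conjunctiveness and under weakening by Dominance, and $\vd$ is compact.

\begin{definition}[\cite{Geo96}]
For a rational ordering $\leq$, the relation $\bC(\leq)$ is given by ($\bC$) below. For
an inference relation $\ev$, the relation $\bO(\ev)$ is given by ($\bO$).
\begin{center}
\begin{tabular}{llcl}
($\bC$) & $\ga\ev\gc$ & iff & $\gb\leq\neg\ga$ for every $\gb$, or\\
 & & & $\ga\land\gb\vd\gc$ and $\neg\ga<\gb$ for some $\gb$;\\[3pt]
($\bO$) & $\ga\leq\gb$ & iff & $\neg(\ga\land\gb)\ev\bot$ or $\neg(\ga\land\gb)\notev\ga$.
\end{tabular}
\end{center}
\end{definition}

The best choice of $\gb$ in the second clause of ($\bC$) is $\ga\to\gc$, the weakest
formula with $\ga\land\gb\vd\gc$. So ($\bC$) amounts to
\begin{equation}\label{eq:C}
\ga\ev\gc\quad\text{iff}\quad \top\leq\neg\ga\ \text{ or }\ \ga\to\gc\not\leq\neg\ga .
\end{equation}
This has the same shape as ($\bO$), and the next lemma explains why.

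\begin{lemma}\label{lem:duality}
For an inference relation $\ev$ and a rational ordering $\leq$,
\[
{\ev}=\bC(\leq)\quad\text{iff}\quad{\leq}=\bO(\ev).
\]
\end{lemma}

\begin{proof}
Put $\cl^*=\cl$, and $X^*=\cl\setminus X$ for every other nonempty $X\sbs\cl$. This is
an involution on the nonempty subsets of $\cl$. Consider the sets
\[
C(\ga)=\{\gc:\ga\ev\gc\},\qquad D(\ga)=\{\gc:\ga\to\gc\leq\neg\ga\}.
\]
They are nonempty, since $\top\in C(\ga)$ and $\bot\in D(\ga)$. Moreover, $D(\ga)=\cl$
iff $\top\leq\neg\ga$. Hence (\ref{eq:C}) says that
\[
C(\ga)=D(\ga)^*\quad\text{for all }\ga .
\]
On the other hand, ($\bO$) says that
\[
D(\ga)=C(\ga)^*\quad\text{for all }\ga .
\]
Indeed, ($\bO$) for the pair $(\ga\to\gc,\neg\ga)$ reads ``$\gc\in D(\ga)$ iff
$\gc\in C(\ga)^*$'', because $\neg((\ga\to\gc)\land\neg\ga)\equiv\ga$. Conversely, given
any pair $(\varphi,\psi)$, take $\ga=\neg(\varphi\land\psi)$. Then $\varphi\in C(\ga)^*$
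is the right side of ($\bO$). And $\varphi\in D(\ga)$ means
$\varphi\leq\varphi\land\psi$, which by (\ref{eq:meet}) is the left side.

As $*$ is an involution, the two displayed conditions are equivalent.
\end{proof}

\section{Orderings and rational inference}
\label{sec:orderings}

It remains to see that each translation takes its values in the right class. For
$\bO$, the point is that a comparison made under the premise $\neg(\ga\land\gb)$ stays
usable under weaker premises.

\begin{proposition}\label{prop:O}
Let $\ev$ be a rational inference relation and ${\leq}=\bO(\ev)$.
\begin{enumerate}
\item If $\ga\leq\gb$, $\neg(\ga\land\gb)\vd\gd$ and $\gd\ev\ga$, then $\gd\ev\gb$.
\item The relation $\leq$ is a rational ordering.
\end{enumerate}
\end{proposition}

For $\bC$, we merge the two clauses of the definition. Given a rational ordering,
put
\[
T(\ga)=\{\gb:\neg\ga<\gb\ \text{ or }\ \top\leq\gb\}.
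\]

\begin{proposition}\label{prop:C}
Let $\leq$ be a rational ordering and ${\ev}=\bC(\leq)$.
\begin{enumerate}
\item $\ga\ev\gc$ iff $T(\ga),\ga\vd\gc$.
\item The relation $\ev$ is a rational inference relation.
\end{enumerate}
\end{proposition}

Lemma~\ref{lem:duality} therefore applies to the pair $({\ev},\bO(\ev))$ for every
rational $\ev$, and to the pair $(\bC(\leq),{\leq})$ for every rational ordering $\leq$.
This gives the first representation.

\begin{theorem}\label{thm:bijection}
The maps $\bC$ and $\bO$ are mutually inverse bijections between rational orderings
and rational inference relations.
\end{theorem}

The case without hard constraints is a restriction of this bijection. A rational
relation is an \emph{expectation inference relation} if $\ga\ev\bot$ implies
$\ga\vd\bot$. A rational ordering is an \emph{expectation ordering} if $\top\leq\gb$
implies $\vd\gb$. By (\ref{eq:C}), $\ga\ev\bot$ iff $\top\leq\neg\ga$. Since every formula
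is equivalent to a negation, the two conditions match.

\begin{corollary}
The maps $\bC$ and $\bO$ restrict to mutually inverse bijections between expectation
orderings and expectation inference relations.
\end{corollary}

\section{Ranked consequence operators}
\label{sec:ranked}

The second representation uses a \emph{chain}, that is, a family $\{B_i\}_{i\in I}$ of
sets of formulas linearly ordered by inclusion.

\begin{definition}[\cite{Geo96}]
The \emph{ranked consequence operator} of a chain is given by\footnote{In
\cite{Geo96} the first clause is written $\ev_i\neg\ga$ and is used in the proofs to
mean $B_i\vd\neg\ga$. Read literally, that notation also requires $B_i$ to be
consistent, and an inconsistent member would then make $\bot\ev\bot$ fail. The two
readings agree on chains of consistent sets. With our reading, deleting the
inconsistent members changes neither the operator nor the induced ordering, so one
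may restrict to such chains throughout, allowing the empty one.}
\begin{center}
\begin{tabular}{lcl}
$\ga\ev\gc$ & iff & $B_i\vd\neg\ga$ for every $i$, or\\
 & & $B_i\nvdash\neg\ga$ and $B_i,\ga\vd\gc$ for some $i$.
\end{tabular}
\end{center}
Its \emph{induced ordering} is given by: $\ga\leq\gb$ iff every $B_i$ that entails $\ga$
entails $\gb$.
\end{definition}

Passing between chains and orderings is routine, and we do it as in \cite{Geo96}.

\begin{proposition}\label{prop:chain}
The ordering $\leq$ induced by a chain is rational, and $\bC(\leq)$ is the ranked
consequence operator of that chain. Every rational ordering is induced by a chain.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:bijection} and Proposition~\ref{prop:chain} together give the main
theorem of \cite{Geo96}.

\begin{theorem}
Let $\vd$ be a compact consequence relation on $\cl$ that contains classical logic
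and satisfies the deduction theorem. For a binary relation $\ev$ on $\cl$, these
conditions are equivalent:
\begin{enumerate}
\item $\ev$ is a rational inference relation;
\item ${\ev}=\bC(\leq)$ for some rational ordering $\leq$;
\item $\ev$ is the ranked consequence operator of some chain.
\end{enumerate}
The ordering in 2 is unique. It equals $\bO(\ev)$, and it is induced by every chain
as in 3.
\end{theorem}

The proof also shows where each assumption is needed. The inverse identities rest on
the first four rules alone. In passing from inference to orderings, Or and the two
monotonicity rules serve only to make $\bO(\ev)$ transitive, and Cut is not used.
Compactness enters once, to make upward closed sets into theories.

\appendix
\section{Proofs}

\begin{restated}{Proposition~\ref{prop:O}}
Let $\ev$ be rational and ${\leq}=\bO(\ev)$. (1) If $\ga\leq\gb$,
$\neg(\ga\land\gb)\vd\gd$ and $\gd\ev\ga$, then $\gd\ev\gb$. (2) The relation $\leq$ is a
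rational ordering.
\end{restated}

\begin{proof}
We read ($\bO$) as an implication: $\ga\leq\gb$ iff $\neg(\ga\land\gb)\ev\ga$ implies
$\neg(\ga\land\gb)\ev\bot$. We need one derived rule, a form of the rule S of
\cite{KLM90}:
\begin{equation}\label{eq:W}
\text{if }\ \neg\psi\vd\varphi,\ \ \varphi\vd\gd\ \text{ and }\ \varphi\ev\psi,
\ \text{ then }\ \gd\ev\psi .
\end{equation}
It follows by Or from $\varphi\ev\psi$ and $\gd\land\psi\ev\psi$, since
$\varphi\lor(\gd\land\psi)\equiv\gd$.

(1) Put $\varphi=\neg(\ga\land\gb)$, and suppose $\gd\notev\gb$. Then
$\gd\notev\neg\varphi$, so Rational Monotonicity gives $\gd\land\varphi\ev\ga$, that is,
$\varphi\ev\ga$. From $\ga\leq\gb$ we get $\varphi\ev\bot$, hence $\varphi\ev\gb$. Now
(\ref{eq:W}) gives $\gd\ev\gb$, a contradiction.

(2) For transitivity, let $\ga\leq\gb$ and $\gb\leq\gc$. Put $\varphi=\neg(\ga\land\gc)$
and assume $\varphi\ev\ga$; we must show $\varphi\ev\bot$. Put
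$\gd=\neg(\ga\land\gb\land\gc)$. By (\ref{eq:W}), $\gd\ev\ga$. By (1), $\gd\ev\gb$, and by
(1) again, $\gd\ev\gc$. Hence $\gd\ev\bot$, and so $\gd\ev\varphi$. Cautious Monotonicity
gives $\gd\land\varphi\ev\bot$, that is, $\varphi\ev\bot$.

For Dominance, if $\ga\vd\gb$ then $\neg(\ga\land\gb)\equiv\neg\ga$, and $\neg\ga\ev\ga$
implies $\neg\ga\ev\bot$.

For Conjunctiveness, both comparisons are decided under the premise
$\gd=\neg(\ga\land\gb)$. If both failed, we would have $\gd\ev\ga$, $\gd\ev\gb$ and
$\gd\notev\bot$, although $\gd,\ga,\gb\vd\bot$.
\end{proof}

\begin{restated}{Proposition~\ref{prop:C}}
Let $\leq$ be a rational ordering and ${\ev}=\bC(\leq)$. (1) $\ga\ev\gc$ iff
$T(\ga),\ga\vd\gc$. (2) The relation $\ev$ is rational.
\end{restated}

\begin{proof}
(1) The set $T(\ga)$ is nonempty and upward closed, hence a theory. So
$T(\ga),\ga\vd\gc$ iff $\neg\ga<\ga\to\gc$ or $\top\leq\ga\to\gc$. When the first
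alternative fails, $\ga\to\gc$ is tied with $\neg\ga$ by Dominance, and the second says
$\top\leq\neg\ga$. This is (\ref{eq:C}).

(2) We have $T(\ga)\sbs T(\gb)$ whenever $\neg\gb\leq\neg\ga$, and in particular whenever
$\ga\vd\gb$. The first four rules are now immediate from (1). Cut follows from
$T(\ga\land\gb)\sbs T(\ga)$, and Or from $T(\ga)\cup T(\gb)\sbs T(\ga\lor\gb)$.

For the two monotonicity rules, let $\ga\ev\gc$. If $\neg(\ga\land\gb)\leq\neg\ga$, then
$T(\ga)\sbs T(\ga\land\gb)$, and so $\ga\land\gb\ev\gc$. Otherwise
$\neg\ga<\neg(\ga\land\gb)\leq\top$, so the theory $T(\ga)$ contains $\neg(\ga\land\gb)$
but not $\neg\ga$. Then $\ga\ev\neg\gb$ and $\ga\notev\bot$, whence $\ga\notev\gb$. Thus the
second premise of each rule fails.
\end{proof}

\begin{restated}{Proposition~\ref{prop:chain}}
The ordering $\leq$ induced by a chain is rational, and $\bC(\leq)$ is the ranked
consequence operator of that chain. Every rational ordering is induced by a chain.
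\end{restated}

\begin{proof}
Put $I(\ga)=\{i:B_i\vd\ga\}$, so that $\ga\leq\gb$ iff $I(\ga)\sbs I(\gb)$. Transitivity
and Dominance are clear. The sets $I(\ga)$ are final segments of the chain, so
$I(\ga\land\gb)=I(\ga)\cap I(\gb)$ equals $I(\ga)$ or $I(\gb)$. This is Conjunctiveness.
The two alternatives in (\ref{eq:C}) say that $I(\neg\ga)=I$ and that some $i$ lies in
$I(\ga\to\gc)\setminus I(\neg\ga)$. These are the two clauses defining the operator.

Conversely, given a rational ordering, put $B_\gd=\{\gb:\gd\leq\gb\}$ for $\gd\in\cl$.
These sets are theories, and they form a chain because any two formulas are
comparable. By reflexivity and transitivity, $\ga\leq\gb$ iff every $B_\gd$ containing
$\ga$ contains $\gb$.
\end{proof}

\end{document}
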